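# Simpler MPC Algorithms for MIS and Matching in Graphs of Low Arboricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the following theorem of Ghaffari, Grunau, and Jin [DISC'20]. In a graph with $n$ vertices, $m$ edges, and arboricity $\alpha$, a maximal independent set and a maximal matching can be found with high probability in $O(\sqrt{\log\alpha}\,\log\log\alpha+\log\log n)$ rounds of Massively Parallel Computation. The algorithm uses $n^\delta$ memory per machine, for any constant $\delta\in(0,1)$, and $\tilde O(n+m)$ memory in total. Like the earlier proofs, ours first reduces the maximum degree and then calls the general-graph algorithm of Ghaffari and Uitto [SODA'19]. The degree reduction is new and is proved from scratch. It repeats a single local rule, common to both problems, and needs neither pipelining nor degree classes.

## 1 Introduction and Related Work

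We revisit maximal independent set (MIS) and maximal matching on sparse graphs in the Massively Parallel Computation (MPC) model, with the aim of reaching the best known randomized round complexity by an elementary argument. We begin with the model and the earlier results, and then explain what becomes simpler.

### 1.1 Massively Parallel Computation

In the MPC model [14, 12], the edges of a graph with $n$ vertices and $m$ edges are spread arbitrarily over a set of machines. Each machine has a *local memory* of $S$ words of $O(\log n)$ bits, and the *global memory* is the total over all machines. In a round, each machine computes on its own data and then sends and receives at most $S$ words. We work in the *strongly sublinear* regime, where $S=n^\delta$ for an arbitrary constant $\delta\in(0,1)$.

### 1.2 State-of-the-Art

The classic parallel algorithms [16, 1, 13] solve both problems in $O(\log n)$ rounds. Ghaffari and Uitto [10] improved this to $O(\sqrt{\log\Delta}\,\log\log\Delta+\log\log n)$ rounds for maximum degree $\Delta$. Even on trees, this bound can be as large as $\tilde\Theta(\sqrt{\log n})$.

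Faster algorithms for sparse graphs rely on *degree reduction*, that is, on finding a partial solution that leaves a graph of small maximum degree. After work of Brandt, Fischer, and Uitto [5] on trees, Behnezhad et al. [4] reduced the degree of graphs of arboricity $\alpha$ to $\mathrm{poly}(\alpha,\log n)$ in $O(\log^2\log n)$ rounds. Ghaffari, Grunau, and Jin [8] did the same in $O(\log\log n)$ rounds by pipelining. For maximal matching on trees, the resulting complexity meets a conditional lower bound for component-stable algorithms [9].

The work closest to ours is that of Fischer, Giliberti, and Grunau [7], which gives the simplest earlier proof that we know. They simplified the pipelining and obtained a deterministic reduction to degree $\mathrm{poly}(\alpha)$, in $O(\log\log n)$ rounds and with linear global memory. The reductions of [4, 8, 7] all build on a routine of Barenboim, Elkin, Pettie, and Schneider [2] for the distributed LOCAL model, which handles one degree scale at a time.

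### 1.3 Our Contribution

We give a simpler proof of the main theorem of [8]. Their separate result on 4-coloring trees is not treated here.

**Theorem 1.** *For every constant $\delta\in(0,1)$, a maximal independent set and a maximal matching of a graph of arboricity $\alpha$ can be computed with high probability in $O(\sqrt{\log\alpha}\,\log\log\alpha+\log\log n)$ MPC rounds, with $n^\delta$ local memory and $\tilde O(n+m)$ global memory. The algorithm need not know $\alpha$.*

The work lies in the following degree reduction. The *residual graph* of an independent set is obtained by deleting the set and its neighbors. The residual graph of a matching is obtained by deleting the matched vertices.

**Theorem 2.** *For every constant $\delta\in(0,1)$, there is a randomized $O(\log\log n)$-round MPC algorithm with $n^\delta$ local memory and $O(n+m)$ global memory that does the following. Given a graph of arboricity $\alpha$ and an integer $D\ge2$, it either reports failure or outputs an independent set (respectively, a matching) whose residual graph has maximum degree less than $D$. If $D\ge2500\alpha^4$, it fails with probability at most $1/100$.*

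What is new is the algorithm and its proof. The bounds are essentially known, and unlike [7] we use randomness. The analysis has two short counting arguments, Lemmas 6 and 9, and the only outside tools behind Theorem 2 are sorting and prefix sums.

### 1.4 Preliminaries and Notations

The input is a simple graph $G$ on the vertex set $\{1,\dots,n\}$, with $n$ sufficiently large in terms of $\delta$. Logarithms are binary, and in asymptotic bounds they are read as at least $1$. *With high probability* means with probability $1-O(n^{-10})$. Since solutions can be verified in $O(1)$ rounds, repetition raises the exponent to any constant.

We write $\deg(v)$ for the degree of $v$, $N(v)$ for its set of neighbors, and $N[v]=N(v)\cup\{v\}$. The *ball* $B_r(v)$ is the set of vertices at distance at most $r$ from $v$. The underlying graph will be clear from the context. For a graph $F$, let $h_x(F)$ be the number of its vertices of degree at least $x$.

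The edges of $G$ split into $\alpha\ge1$ forests. Root each tree and direct each edge toward the parent. This orients $G$, and every subgraph of $G$, with out-degrees at most $\alpha$. The orientation is used only in the analysis.

We use two published results.

**Fact 3** ([11, 12]). *Sorting and prefix sums on $Z\le\mathrm{poly}(n)$ words take $O(1)$ deterministic MPC rounds, with $n^\delta$ local memory and $O(n+Z)$ global memory.*

As usual, sorting by key gives three more operations at the same cost:

- *aggregating* the values that share a key, by sum or maximum;
- *looking up* a batch of keys in a distributed table;
- *gathering* the words that share a key on one machine, provided each key has $o(n^\delta)$ words.

**Fact 4** (Ghaffari and Uitto [10, Theorem 1.1]). *For every constant $\delta\in(0,1)$, an MIS and a maximal matching of a graph of maximum degree at most $\Delta$ can be computed with high probability in $O(\sqrt{\log\Delta}\,\log\log\Delta+\log\log n)$ MPC rounds, with $n^\delta$ local memory and $\tilde O(n+m)$ global memory.*

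Fact 4 is used once, on the low-degree residual graph, exactly as in [4, 8]. It makes no use of arboricity.

## 2 MIS and Matching

This section proves both theorems. Section 2.1 compares our approach with the earlier ones. Section 2.2 defines a local process and Section 2.3 analyzes it. Section 2.4 simulates the process in MPC, and Section 2.5 bounds the memory and completes the proofs.

### 2.1 Overview

**Review of the earlier algorithms.** The routine of [2] takes a degree scale as a parameter and eliminates all but a polynomially small fraction of the vertices at that scale. Behnezhad et al. [4] go through $O(\log\log\Delta)$ scales in turn. They speed up each one by *graph exponentiation* [15], in which vertices repeatedly double the radius of the neighborhood they store. To make room for these neighborhoods, they ignore vertices far from all high-degree vertices.

Ghaffari, Grunau, and Jin [8] overlap the scales in time, which requires pending states and stored message histories. Fischer, Giliberti, and Grunau [7] instead treat all scales within one LOCAL algorithm and use one common radius. They form classes $V_i$ of vertices with degree in $(\Delta_{i-1},\Delta_i]$, where $\Delta_i=2^{2^i}$. They then extract mutually separated subgraphs, one per class, and run the routine of [2] in each. A vertex of a higher class blocks its surroundings, so their guarantee for one stage is

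$$|V_{\ge i}(G')|\le \frac{|V_i(G)|}{\Delta_i^{\Omega(1)}}+\sum_{j>i}\Delta_j^{O(1)}\,|V_j(G)|.$$

These coupled recurrences must be followed over many stages, starting with a preprocessing of $O(\log\log\Delta)$ rounds.

**New techniques.** We keep the single process and common radius of [7], but replace the routine of [2] by a rule that is the same at every scale. Each high-degree vertex picks a random neighbor, and gives up if that neighbor has larger degree. When two picks are equal or adjacent, the picker of larger degree has priority.

For any $x$, a vertex of degree at least $x$ can then be obstructed only by another vertex of degree at least $x$. Sparsity makes such obstructions rare, and we obtain

$$\mathbb E[h_x(G')]\le\frac{50\alpha^2}{x}\,h_x(G)$$

for every $x$ at or above the target degree. There is no cross term and no dependence on the maximum degree. Iterating this inequality bounds a moment of the ball sizes. That one bound gives the local memory bound, the global memory bound, and termination.

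Several ingredients are borrowed. Picking a random neighbor goes back to Israeli and Itai [13], and priority by degree to Luby [16]. Our count of short walks is in the spirit of Chiba and Nishizeki [6]; low out-degree orientations also serve to analyze Luby-type steps in, for example, [3]. Setting irrelevant vertices aside and reusing a stored ball for several batches of steps come from [4]. Charging a vertex to a nearby vertex of largest degree comes from [8].

### 2.2 Definitions and algorithm structure

Fix an integer $D\ge2$. A vertex of a graph $F$ is *high* if its degree in $F$ is at least $D$. Let $\mathrm{core}(F)$ be the subgraph induced by the high vertices and their neighbors. High vertices keep their degrees in the core, so every vertex of a core is high in it or adjacent to such a vertex.

The *rank* of $v$ is the pair $(\deg(v),v)$, and ranks are compared lexicographically. Below, degrees, ranks, and neighborhoods refer to $F$.

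> **Algorithm 1: $\mathrm{Step}(F)$**
>
> 1. Every high vertex $v$ independently picks a random neighbor $f(v)$. It is *active* if $\deg(f(v))\le\deg(v)$.
> 2. An active vertex $v$ *wins* unless some active vertex $v'$ of larger rank has $f(v')\in N[f(v)]$.
> 3. For all winners $v$ at once:
>    - for MIS, add $f(v)$ to the solution and remove $N[f(v)]$;
>    - for matching, add the edge $\{v,f(v)\}$ to the solution and remove its endpoints.
> 4. Return the core of the graph that remains.

In both versions, every winner is removed.

To make its pick, $v$ uses a fresh uniformly random $\lceil\log n\rceil$-bit *seed* $\sigma$. It takes the neighbor in position $\sigma\bmod\deg(v)$ of its sorted neighbor list. Each neighbor is thus picked with probability at most $1/\deg(v)+1/n\le2/\deg(v)$.

The whole process is

$$G_0=\mathrm{core}(G),\qquad G_{t+1}=\mathrm{Step}(G_t).$$

The graphs $G_t$ form a decreasing sequence of induced subgraphs of $G$.

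**Lemma 5.** *The first $T$ steps produce an independent set (respectively, a matching) of $G$. If $G_T$ has no vertices, then the residual graph has maximum degree less than $D$.*

*Proof.* Let $v\ne v'$ win in the same step. Their picks are distinct and non-adjacent, since otherwise the one of smaller rank would not have won. As $v$ is adjacent to $f(v)$, it follows that $f(v')\ne v$, and likewise $f(v)\ne v'$. So one step adds an independent set or a matching. Later steps use no removed vertex, so the union over all steps is also valid.

Suppose that $v$ has at least $D$ neighbors in the residual graph. Line 3 never removes $v$ or any of these neighbors. As long as they are all present, $v$ is high, so taking a core keeps them all. By induction they all belong to $G_T$. ∎

### 2.3 Progress and locality of a step

The next lemma is the main point of the paper.

**Lemma 6.** *Let $F$ be a subgraph of $G$ and let $F'=\mathrm{Step}(F)$. For every $x\ge D$,*

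$$\mathbb E[h_x(F')]\le\frac{50\alpha^2}{x}\,h_x(F).$$

*Proof.* Let $H$ be the set of vertices of degree at least $x$ in $F$. Degrees never grow and winners are removed, so it suffices to count the vertices of $H$ that do not win.

*Inactive vertices.* An inactive $v\in H$ has picked a neighbor of strictly larger degree, which also lies in $H$. There are at most $\alpha|H|$ edges inside $H$. Each can be picked in this way from at most one end, with probability at most $2/x$. So the expected number of inactive vertices in $H$ is at most $2\alpha|H|/x$.

*Active vertices that do not win.* Let $Q$ be the set of tuples $(v,u,w,v')$ with distinct $v,v'\in H$ such that

$$u\in N(v),\quad w\in N[u],\quad v'\in N(w),\quad \deg(u)\le\deg(v),\quad \deg(w)\le\deg(v').$$

Give such a tuple the *weight* $1/(\deg(v)\deg(v'))$. Say that it *occurs* if $f(v)=u$ and $f(v')=w$. The two picks are independent, so a tuple occurs with probability at most four times its weight.

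If an active $v\in H$ loses to $v'$, then $\deg(v')\ge\deg(v)$, so $v'\in H$. Hence $(v,f(v),f(v'),v')$ is a tuple of $Q$ that occurs. It remains to bound the total weight of $Q$.

View a tuple as a walk of three hops. Call a hop *forward* if it follows the orientation of its edge, or if it stays in place (the case $u=w$). Call the tuple *good* if at least two of its hops are forward. Reversal maps $Q$ to itself and preserves weights, and each hop is forward in at least one of the two directions. So every tuple or its reversal is good, and the good tuples carry at least half of the weight.

Fix the first vertex $v$. A forward first or third hop has at most $\alpha$ choices, and a forward second hop has at most $\alpha+1\le2\alpha$. Every good tuple falls under one of three cases.

| Forward hops | Choices for these hops | Choices for the other hop | Weight of the tuple |
|---|---|---|---|
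| second, third | $\le2\alpha^2$ | $\le\deg(v)$ | $\le1/(x\deg(v))$ |
| first, third | $\le\alpha^2$ | $\le\deg(u)+1\le2\deg(v)$ | $\le1/(x\deg(v))$ |
| first, second | $\le2\alpha^2$ | $\le\deg(w)$ | $\le1/(x\deg(w))$ |

The weight bounds in the first two rows use $\deg(v')\ge x$. The one in the last row uses $\deg(v)\ge x$ and $\deg(v')\ge\deg(w)$. Choosing $u$, $w$, and $v'$ in this order shows that each row contributes weight at most $2\alpha^2/x$.

Hence $Q$ has total weight at most $2\cdot3\cdot2\alpha^2|H|/x$, and at most $48\alpha^2|H|/x$ tuples occur in expectation. Adding the inactive vertices gives the claim. ∎

By induction on $t$, Lemma 6 gives

$$\mathbb E[h_x(G_t)]\le n\left(\frac{50\alpha^2}{x}\right)^t\qquad\text{for all }x\ge D\text{ and }t\ge0.\tag{1}$$

We also need that a step is local.

**Lemma 7.** *Apply $j\ge1$ steps to any graph. The subgraph induced by $B_{8j}(v)$, with its identifiers and seeds, determines whether $v$ is still present afterwards. It also determines whether $v$ wins in one of these steps, and if so, with which pick.*

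*Proof.* Consider one step. A vertex can lose only to a vertex within distance 3. Radius 4 reveals the degrees and picks of all vertices within distance 3, so it determines whether the vertex wins. Removal in line 3 depends on the winners within distance 2, so radius 6 determines it. Membership in the new core depends on the removals within distance 2, so radius 8 determines it.

For $j>1$, it follows that $B_{8j}(v)$ determines which vertices of $B_{8(j-1)}(v)$ survive the first step. If $v$ survives, this determines its ball of radius $8(j-1)$ in the new graph, and induction applies. ∎

### 2.4 Algorithm in detail

Set

$$k=\lceil4/\delta\rceil\qquad\text{and}\qquad c=4k+10.$$

The MPC algorithm keeps a current graph $G_t$, the solution found so far, and a list $L(v)$ for each vertex of $G_t$. It collects balls of radius $r$ only after it has simulated $cr$ steps.

> **Algorithm 2: Degree reduction in MPC**
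>
> 1. Compute $G_0,G_1,\dots,G_{8c}$ one step at a time.
> 2. Set $L(v)\gets N[v]$ in $G_{8c}$, call $\mathrm{Double}$ three times, and set $r\gets8$.
> 3. While $r<\log n$:
>    - call $\mathrm{Advance}(r)$ exactly $8c$ times;
>    - call $\mathrm{Double}$ and set $r\gets2r$.
> 4. If the current graph has no vertices, output the solution. Otherwise report failure.

The two procedures assume that the lists are the balls of a common radius in the current graph. Each assigns a *load* to every vertex.

- **$\mathrm{Double}$** doubles the radius. Each $v$ looks up the entries of $L(u)$ for all $u\in L(v)$, and replaces $L(v)$ by their union. The load of $v$ is $\sum_{u\in L(v)}|L(u)|$.

- **$\mathrm{Advance}(r)$** performs $r/8$ steps, given that $L(v)=B_r(v)$. Every vertex draws its seeds for these steps. Each $v$ looks up the seeds of the vertices in $L(v)$ and which pairs in $L(v)$ are edges, and gathers the answers on one machine. That machine runs the steps on the gathered subgraph. By Lemma 7, it correctly finds whether $v$ survives and what $v$ adds to the solution as a winner. Each survivor $v$ then looks up which members of $L(v)$ survived. A breadth-first search among them shrinks $L(v)$ to $B_r(v)$ in the new graph. The load of $v$ is $r|L(v)|^2$.

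Before each call, we compute all loads by looking up and aggregating list lengths. If some load exceeds $n^{\delta/2}\log n$, or if the loads sum to more than $n$, the algorithm *aborts* and reports failure.

**Lemma 8.** *Algorithm 2 always stops within $O(\log\log n)$ rounds, and uses $n^\delta$ local memory and $O(n+m)$ global memory. Whenever the condition in line 3 is tested, the current graph is $G_{cr}$ and $L(v)=B_r(v)$ in this graph.*

*Proof.* The invariant holds for $r=8$ after line 2. An iteration performs $8c\cdot r/8=cr$ further steps and then doubles the radius, so it preserves the invariant.

Each step in line 1 takes $O(1)$ rounds by Fact 3, however large the degrees are. The degrees come from one aggregation, and the picks and active vertices from lookups. One aggregation finds, for every $u$, the largest rank $\mu(u)$ of an active vertex that picked $u$ (or $-\infty$ if there is none). Another finds $\nu(u)=\max_{w\in N[u]}\mu(w)$. An active vertex $v$ wins exactly when its rank equals $\nu(f(v))$. The removals and the core need a constant number of further lookups and aggregations over the edges.

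A call to $\mathrm{Double}$ or $\mathrm{Advance}$ consists of $O(1)$ operations from Fact 3. The number of words it handles for a vertex is at most a constant times the load of that vertex. By the abort rule, this is $o(n^\delta)$ for each vertex and $O(n)$ in total. The loop has $O(\log\log n)$ iterations, each with $8c+1=O(1)$ calls. ∎

### 2.5 Memory requirement

It remains to show that the algorithm rarely aborts and that it ends with an empty graph. Imagine that all seeds are drawn in advance, so that every $G_t$ is defined even if the algorithm aborts. For a vertex $v$ of $G_{cr}$, let $b_r(v)$ be the size of $B_r(v)$ in $G_{cr}$, and put

$$\Phi_r=\sum_{v\in V(G_{cr})}b_r(v)^k.$$

**Lemma 9.** *If $D\ge2500\alpha^4$, then with probability at least $99/100$ we have $\Phi_r<n/2^r$ for all integers $r\ge8$.*

*Proof.* Fix $r$ and work in $G_{cr}$. An *$x$-path* is a path with at most $r$ edges whose vertices all have degree at most $x$. For $x\ge2$, at most $1+x+\dots+x^r\le x^{2r}$ such paths start at any given vertex.

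Charge each vertex $v$ to a vertex $z$ of largest degree in $B_r(v)$, and let $x=\deg(z)$. Since $G_{cr}$ is a core, $x\ge D$. Every shortest path from $v$ to a member of $B_r(v)$ is an $x$-path, so $b_r(v)\le x^{2r}$. In particular, an $x$-path joins $z$ to $v$, so at most $x^{2r}$ vertices are charged to $z$. Summing over integers $x$, we get

$$\Phi_r\le\sum_{x\ge D}h_x(G_{cr})\,x^{2r(k+1)}.$$

For $x\ge D$ we have $50\alpha^2/x\le x^{-1/2}$. So (1) gives $\mathbb E[h_x(G_{cr})]\le n\,x^{-cr/2}=n\,x^{-(2k+5)r}$, and therefore

$$\mathbb E[\Phi_r]\le n\sum_{x\ge D}x^{-3r}\le nD^{-r}\sum_{x\ge2}x^{-2}\le\frac{n}{4^r}.$$

By Markov's inequality, $\Pr[\Phi_r\ge n/2^r]\le2^{-r}$. Over all $r\ge8$, these probabilities sum to at most $1/128$. ∎

*Proof of Theorem 2.* Lemma 8 gives the bounds on rounds and memory, and Lemma 5 shows that every output is correct. Let $D\ge2500\alpha^4$ and assume the event of Lemma 9. We show that the algorithm does not fail.

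A call to $\mathrm{Advance}(r)$ takes place in a subgraph of $G_{cr}$, so the load of $v$ is at most $r\,b_r(v)^2$, where $r<\log n$. In a call to $\mathrm{Double}$, the list $L(v)$ and all lists fetched by $v$ are contained in the new list of $v$. The load is thus at most $b_8(v)^2$ in line 2 and at most $b_{2r}(v)^2$ in line 3.

*Local memory.* For every $\rho\ge8$ we have $b_\rho(v)^2\le\Phi_\rho^{2/k}\le n^{\delta/2}$. So no load exceeds $n^{\delta/2}\log n$.

*Global memory.* Since $k\ge2$, the loads of any call sum to at most $\rho\,\Phi_\rho<\rho n/2^\rho\le n$ for some $\rho\ge8$. Hence the algorithm never aborts.

*Termination.* In line 4 the current graph is $G_{cr}$ with $r\ge\log n$, so $\Phi_r<1$. Every vertex contributes at least $1$ to $\Phi_r$, so the graph has no vertices. ∎

*Proof of Theorem 1.* For each power of two $D$ with $2\le D\le5000n^4$, start $\lceil2\log n\rceil$ independent runs of Algorithm 2. These $O(\log^2n)$ runs proceed in parallel on separate machines, so together they take $O(\log\log n)$ rounds and $\tilde O(n+m)$ global memory. Among the runs that do not fail, keep one with the smallest $D$.

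Since $\alpha\le n$, some value tried satisfies $2500\alpha^4\le D<5000\alpha^4$. By Theorem 2, all runs with this value fail with probability at most $100^{-2\log n}\le n^{-10}$. So with high probability we keep a partial solution whose residual graph has maximum degree less than $5000\alpha^4$.

Compute this residual graph in $O(1)$ rounds by Fact 3. Pad it to $n$ vertices with isolated dummy vertices, apply Fact 4, and discard the dummies. This takes $O(\sqrt{\log\alpha}\,\log\log\alpha+\log\log n)$ rounds. The partial solution, together with a maximal solution of its residual graph, is a maximal independent set (respectively, a maximal matching) of $G$. ∎

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7(4), 1986.

[2] L. Barenboim, M. Elkin, S. Pettie, and J. Schneider. The locality of distributed symmetry breaking. *Journal of the ACM* 63(3), 2016.

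[3] M. Baumecker, R. Latypov, Y. Maus, and J. Uitto. Near-optimal distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974, 2026.

[4] S. Behnezhad, S. Brandt, M. Derakhshan, M. Fischer, M. Hajiaghayi, R. M. Karp, and J. Uitto. Massively parallel computation of matching and MIS in sparse graphs. *PODC*, 2019. Merger of arXiv:1807.06701 and arXiv:1807.05374.

[5] S. Brandt, M. Fischer, and J. Uitto. Breaking the linear-memory barrier in MPC: Fast MIS on trees with strongly sublinear memory. *SIROCCO*, 2019.

[6] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing* 14(1), 1985.

[7] M. Fischer, J. Giliberti, and C. Grunau. Deterministic massively parallel symmetry breaking for sparse graphs. *SPAA*, 2023. arXiv:2301.11205.

[8] M. Ghaffari, C. Grunau, and C. Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. *DISC*, 2020. arXiv:2002.09610.

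[9] M. Ghaffari, F. Kuhn, and J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. *FOCS*, 2019.

[10] M. Ghaffari and J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. *SODA*, 2019. arXiv:1807.06251.

[11] M. T. Goodrich. Communication-efficient parallel sorting. *SIAM Journal on Computing* 29(2), 1999.

[12] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.

[13] A. Israeli and A. Itai. A fast and simple randomized parallel algorithm for maximal matching. *Information Processing Letters* 22(2), 1986.

[14] H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. *SODA*, 2010.

[15] C. Lenzen and R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. *PODC*, 2010.

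[16] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15(4), 1986.
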